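\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\owa}{\boldsymbol{\alpha}}
\newcommand{\uv}{\mathbf{u}}

\title{Flow Gadgets for Conference Paper Assignment:\\ How Many Arcs Does an Order Weighted Average Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Lian, Mattei, Noble and Walsh assign papers to reviewers by maximizing a sum of order weighted averages (OWAs). Their reduction to minimum cost flow uses a gadget of about $2md$ arcs per reviewer, where $m$ is the number of papers and $d$ is the maximum load. We ask how small such a gadget can be. For strictly decreasing weights and utilities and $m\ge 2d$, we prove that every gadget has $\Omega(m\log d)$ arcs, which is tight for equally spaced weights. For harmonic weights the bound rises to $\Omega(md/\log d)$, both for almost all utilities and for lexicographic utilities with a large base. In the worst case, then, the original gadget is within a factor $O(\log d)$ of optimal for the weights it was used with. With less numerical precision, nearly linear size is possible. We construct gadgets with $O(m\log^4 d)$ arcs for all non-increasing, non-negative integer weights of magnitude $O(d)$ and integer utilities of magnitude $O(m)$. For arbitrary non-negative utilities, $m\,2^{O(\sqrt{\log d})}$ arcs suffice if the harmonic weights may have a relative error inverse polynomial in $d$.
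\end{abstract}

\section{Introduction}

Many allocation problems are solved by writing them as network flow problems. A flow formulation handles capacities on both sides of a market, has integral optima, and can be passed to a standard solver. For polynomially bounded integer data it can be solved in time almost linear in the number of arcs \cite{CKL}. The number of arcs is therefore a natural measure of the quality of a formulation.

In the Conference Paper Assignment Problem, reviewers (agents) have utilities for papers (objects), and both sides have capacities. Lian et al.\ \cite{LMNW} proposed the $\Sigma$-OWA assignment for this setting. Each agent's utilities for her objects are sorted and weighted by a non-increasing vector, such as the harmonic vector $(1,1/2,1/3,\dots)$, and the sum over the agents is maximized. Their main theorem computes this assignment by minimum cost flow. The proof gives each agent a \emph{gadget}: a sub-network in which the cost of delivering a bundle is minus its OWA value.

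With $m$ objects and maximum load $d$, their gadget has $2md+m+d$ arcs, although the function it represents has only $m+d$ parameters. They report that their flow implementations could not handle a conference with 175 papers. If agents use a constant number of ranks, a standard construction reduces the size to $O(m)$ (Section~\ref{sec:gadgets}). For finer preferences, such as strict rankings or numerical scores, that construction still has order $md$ arcs. We ask whether some other network can do better.

\smallskip\noindent
\textbf{Contributions.}
We bound the size of the smallest gadget, allowing any topology, any integer capacities and any real costs. In the table, $m\ge2d$, and weights and utilities are non-negative and strictly decreasing. Only the lower bounds need strictness.

\begin{center}\small
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\hline
Weights & Utilities & Lower bound & Upper bound\\ \hline
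any & any & $\Omega(m\log d)$ & $md-\binom d2$\\
almost all & almost all & $md-\binom d2$ & $md-\binom d2$\\
harmonic & almost all & $\Omega(md/\log d)$ & $md-\binom d2$\\
equally spaced & any & $\Omega(m\log d)$ & $O(m\log d)$\\
integers, $O(d)$ & integers, $O(m)$ & $\Omega(m\log d)$ & $O(m\log^4d)$\\ \hline
\end{tabular}
\end{center}

The harmonic lower bound also holds for explicit lexicographic utilities with a large base. It depends on exactness: for each constant $c>0$, some vector within relative error $d^{-c}$ of the harmonic one has gadgets with $m\,2^{O(\sqrt{\log d})}$ arcs for all utilities.

Our two main lower bounds come from one lemma, which finds many disjoint trees inside any gadget. The last row comes from a graph with $O(N\log^4N)$ arcs whose longest paths give the $N\times N$ multiplication table. All of these results concern the size of networks. They are not running time lower bounds, since an algorithm can treat concave gains implicitly.

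\section{Preliminaries}

A gadget serves one agent, so we drop the agent's index. Logarithms written $\log$ are binary, and $[j]=\{1,\dots,j\}$.

\subsection{Values of Bundles}

The objects are $1,\dots,m$, with utilities $u_1\ge\dots\ge u_m\ge0$. The agent receives at most $d\le m$ objects, and the OWA vector is $\owa=(\alpha_1,\dots,\alpha_d)$ with $\alpha_1\ge\dots\ge\alpha_d\ge0$. A bundle $S=\{j_1<j_2<\cdots\}$ with $|S|\le d$ has value
$$v(S)=\sum_{k=1}^{|S|}\alpha_ku_{j_k}.$$
Put $W(t)=\alpha_1+\dots+\alpha_t$, $t_j(S)=|S\cap[j]|$ and $\delta_j=u_j-u_{j+1}$, where $u_{m+1}=0$. Summation by parts gives
\begin{equation}\label{eq:levels}
v(S)=\sum_{j=1}^m\delta_j\,W(t_j(S)).
\end{equation}

\subsection{Networks and Flows}

\textbf{Network:} a directed multigraph in which each arc has integer lower and upper capacities and a real \emph{gain} per unit of flow. Cost is the negative of gain, and flows are integral. Our lower bounds allow negative lower capacities, but our constructions do not use them.

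\textbf{Signed Gain:} for a path that may use arcs in either direction, the total gain of its forward arcs minus the total gain of its backward arcs.

We use two standard facts \cite{AMO}. With integer capacities and demands, a best integral flow is also best among fractional flows. Moreover, there is a potential $\pi$ on the nodes such that each arc $(x,y)$ whose gain differs from $\pi(y)-\pi(x)$ carries the same amount in all optimal flows.

\section{Background and Related Work}

Fair paper assignment was studied by Garg et al.\ \cite{GKKMM}, and OWAs are due to Yager \cite{Yager}. Later work has considered quantile valuations \cite{ANS} and the scalability of other assignment objectives \cite{CDXF}. We know of no earlier lower bound on gadgets for $\Sigma$-OWA. Equation~\eqref{eq:levels} shows that $v$ is laminar concave \cite{Murota}, and the ladder of Section~\ref{sec:gadgets} is the standard network for such a function.

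The size of formulations is well studied in other models. Goemans \cite{Goemans} showed that the permutahedron, whose support function is an OWA, has extension complexity $\Theta(n\log n)$. That result concerns general linear programs and does not give a flow gadget for $v$. Lower bounds for flow sparsifiers \cite{CTY} concern multicommodity congestion rather than costs. Dimension arguments for generic data, like our Proposition~\ref{prop:generic}, are familiar from extended formulations \cite{FRT}. The final count in Theorem~\ref{thm:universal} follows the argument of Pippenger and Valiant for shifting graphs \cite{PV}. There disjoint paths exist by definition, whereas we have to deduce them from the costs.

Networks with few arcs and exponentially many marginal costs go back to Zadeh \cite{Zadeh}. The counting gadget of Disser and Skutella \cite{DS} produces equally spaced marginal costs with logarithmically many arcs. Lemma~\ref{lem:cube} is a variant of this doubling idea, and our upper bound for equally spaced weights is a direct application of it.

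The negated multiplication table is a Monge matrix. Such matrices can be realized as distances in planar graphs of quadratic size \cite{CO}. Their row minima can be found in linear time \cite{SMAWK}, but that algorithm branches on its input and does not yield a fixed graph. Lemma~\ref{lem:mult} borrows the splitting of indices into quotient and remainder from the fast Fourier transform \cite{CT}.

\section{OWA Gadgets}\label{sec:gadgets}

Consider a network with a source $s$ and distinct terminals $o_1,\dots,o_m$. An \emph{$S$-flow} has net outflow $|S|$ at $s$, net inflow $1$ at $o_j$ for each $j\in S$, and is conserved at all other nodes.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textsc{Smallest OWA Gadget}\smallskip\\
\begin{tabular}{l p{0.8\textwidth}}
Input: & An OWA vector $\owa$ and a utility vector $\uv$.\\
Question: & What is the least number of arcs in a network in which, for every $S$ with $|S|\le d$, the maximum gain of an $S$-flow is $v(S)$?
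\end{tabular}
\end{minipage}}
\end{center}

We call such a network a \emph{gadget} for $(\owa,\uv)$. Any gadget can be used in the reduction of \cite{LMNW}, by joining its terminals to the object nodes with arcs of capacity one.

Equation~\eqref{eq:levels} suggests a simple gadget, the \emph{ladder}. Write $o_{m+1}=s$. For each $j\in[m]$, join $o_{j+1}$ to $o_j$ by $\min(j,d)$ parallel arcs with capacities $[0,1]$ and gains $\delta_j\alpha_1,\delta_j\alpha_2,\dots$. We call these arcs the $j$-th \emph{rung}. An $S$-flow sends $t_j(S)$ units through this rung, with best gain $\delta_jW(t_j(S))$. So the ladder is a gadget, and it has $md-\binom d2$ arcs.

\begin{example}
Let $\owa=(1,1/2)$ and $\uv=(5,3,1,0)$, so that the $\delta_j$ are $2,2,1,0$. For $S=\{2,3\}$ the rungs carry $0,1,2,2$ units. The gain is $0+2+1.5+0=3.5=v(S)$.
\end{example}

If there are only $\Delta$ distinct utilities, we can contract the rungs between equal utilities and attach each terminal by one arc. This leaves at most $m+\Delta d$ arcs. For the experiment in \cite{LMNW}, with $m=175$, $d=7$ and $\Delta=4$, that is at most 203 arcs in place of 2632.

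\begin{proposition}\label{prop:generic}
For all $(\owa,\uv)$ outside a set of measure zero, the smallest gadget has exactly $md-\binom d2$ arcs.
\end{proposition}
\begin{proof}
Each $v(S)$ is an integer combination of the gains of the arcs. For $k\le\min(j,d)$, take the bundle $[k-1]\cup\{j\}$ and replace $j$ by $j+1$, or remove it if $j=m$. The value falls by $\alpha_k\delta_j$. So the rational span of the gains contains these $md-\binom d2$ products. They are distinct monomials in the $\alpha_k$ and $\delta_j$, and hence are linearly independent over $\mathbb Q$ outside a null set. The ladder attains the bound. \qed
\end{proof}

This argument says nothing about rational data. For harmonic weights it cannot give more than $m$, whatever the utilities are. To go further we need to look inside the network.

\section{Lower Bounds for OWA Gadgets}

Throughout this section $\owa$ and $\uv$ are strictly decreasing, $d\ge4$ and $m\ge2d$. The proofs use only bundles of size exactly $d$, so the bounds also apply when loads are fixed.

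Take a gadget with $E$ arcs and delete its isolated nodes. Replace each node by a path that has one node for each arc end at that node. Give the new arcs gain $0$ and capacities $[-K,K]$ for a large $K$. If the old node was the source or a terminal, let any node of its path take that role. The result $G$ is again a gadget. It has $2E$ nodes, maximum degree at most three, and at most $E$ arcs of non-zero gain.

Let $h=\lfloor d/2\rfloor$, and set aside the first $d-h$ and the last $d-h$ objects. From the others form consecutive \emph{blocks} $B_1,\dots,B_h$, each consisting of
$$r=\big\lfloor (m-2(d-h))/h\big\rfloor$$
consecutive objects. Since $m\ge2d$ we have $r\ge2$, and therefore
\begin{equation}\label{eq:hr}
hr\ \ge\ \tfrac23(m-d-1)\ \ge\ m/4,\qquad h(r-1)\ \ge\ m/8 .
\end{equation}
A \emph{shift} is an integer $\sigma\in\{0,\dots,d-h\}$. The number of shifts lies between $d/2$ and $d$.

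\begin{lemma}\label{lem:trees}
For each shift $\sigma$, the undirected graph underlying $G$ contains node-disjoint trees $T_1,\dots,T_h$ with the following property. The tree $T_i$ contains the terminals of $B_i$, and for $j,j'\in B_i$ its path from $o_j$ to $o_{j'}$ has signed gain $\alpha_{\sigma+i}(u_{j'}-u_j)$.
\end{lemma}
\begin{proof}
Let $\mathcal S$ be the family of bundles that consist of the first $\sigma$ objects, one object from each block, and the last $d-h-\sigma$ objects. Fix a best $S$-flow $f_S$ for each $S\in\mathcal S$. Let $\Gamma$ be the set of arcs on which these flows do not all agree.

Suppose $S,S'\in\mathcal S$ differ only by exchanging $j$ and $j'$ within a block. Then $f_{S'}-f_S$ is supported on $\Gamma$ and moves one unit between $o_j$ and $o_{j'}$. So the terminals of each block lie in one component of $\Gamma$.

Next we choose prices under which every bundle in $\mathcal S$ is optimal. With the conventions $\alpha_0=\infty$ and $\alpha_{d+1}=-\infty$, the function $W(t)-yt$ on $\{0,\dots,d\}$ is maximized at $t$ whenever $\alpha_t\ge y\ge\alpha_{t+1}$. For each $l\in[m-1]$ choose a real number $y_l$ as follows.
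\begin{itemize}
\item If $l$ and $l+1$ both lie in $B_i$, then $t_l(S)\in\{\sigma+i-1,\sigma+i\}$ for all $S\in\mathcal S$. Put $y_l=\alpha_{\sigma+i}$.
\item Otherwise $t_l(S)$ has one value $t$ for all $S\in\mathcal S$. Choose any $y_l$ with $\alpha_t\ge y_l\ge\alpha_{t+1}$.
\end{itemize}
Define prices by $p_m=0$ and $p_l-p_{l+1}=\delta_ly_l$. By \eqref{eq:levels}, every bundle $S$ of size $d$ satisfies
$$v(S)-\sum_{j\in S}p_j=\delta_mW(d)+\sum_{l<m}\delta_l\big(W(t_l(S))-y_l\,t_l(S)\big).$$
Each $S\in\mathcal S$ maximizes every term on the right.

Add a sink $o_*$, and arcs $(o_j,o_*)$ with capacities $[0,1]$ and gains $-p_j$. Each $f_S$ with $S\in\mathcal S$ extends to an optimal flow of value $d$ from $s$ to $o_*$. These optimal flows disagree on every arc of $\Gamma$. Since $r\ge2$, they also disagree on $(o_j,o_*)$ whenever $j$ lies in a block. Hence there is a potential $\pi$ such that each of these arcs $(x,y)$ has gain $\pi(y)-\pi(x)$. In particular, $\pi(o_j)=\pi(o_*)+p_j$ for $j$ in a block. It follows that, for $j$ and $j'$ in any blocks,
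\begin{equation}\label{eq:path}
\text{every path in $\Gamma$ from $o_j$ to $o_{j'}$ has signed gain }p_{j'}-p_j .
\end{equation}
For $j,j'\in B_i$ this equals $\alpha_{\sigma+i}(u_{j'}-u_j)$.

Now let $j\in B_i$, let $j'$ lie in a later block, and let $l$ be the last object of $B_i$. We were free to choose $y_l$ anywhere in $[\alpha_{\sigma+i+1},\alpha_{\sigma+i}]$. This interval has positive length and $\delta_l>0$, so varying $y_l$ changes $p_{j'}-p_j$. But $\Gamma$ and its gains do not depend on $y_l$. By \eqref{eq:path}, there is no path in $\Gamma$ from $o_j$ to $o_{j'}$. Thus different blocks lie in different components of $\Gamma$, and we take a spanning tree of each. \qed
\end{proof}

Walk around $T_i$, using each arc twice, and list the terminals of $B_i$ in order of first visit. Join each terminal to the next, and the last to the first, by its path in $T_i$. We call these $r$ paths the \emph{tour paths} of $(\sigma,i)$. Each is contained in its own segment of the walk, and the trees are disjoint. So \emph{for a fixed shift, each arc lies on at most two tour paths}.

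\begin{theorem}\label{thm:universal}
If $\owa$ and $\uv$ are strictly decreasing and $m\ge2d\ge8$, then every gadget has at least $\frac m{32}\log\frac d{12}$ arcs.
\end{theorem}
\begin{proof}
For each shift the trees have fewer than $2E$ arcs in total, so the $hr$ tour paths have total length at most $4E$. At least half of them have length at most $\ell=8E/(hr)$.

A tour path determines its shift. Its ends determine $j$, $j'$ and $i$, and then its signed gain determines $\alpha_{\sigma+i}$. Over all shifts we therefore obtain at least $hrd/4$ distinct paths of length at most $\ell$, each starting at one of $hr$ terminals. In a graph of maximum degree three, fewer than $3\cdot2^\ell$ such paths start at any one node. Hence $2^\ell\ge d/12$, and \eqref{eq:hr} gives the bound. \qed
\end{proof}

For harmonic weights the tour paths have many more distinct integer combinations, because their gains have many different prime denominators. We use lexicographic utilities, which are among the preference models of \cite{LMNW}.

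\begin{theorem}\label{thm:harmonic}
Let $\alpha_k=1/k$, let $d$ be sufficiently large, and let $m\ge2d$. Suppose that $u_j=M^{m-j}$ for an integer $M\ge2d\,4^d$, or that $u_1>\dots>u_m$ are linearly independent over $\mathbb Q$. Then every gadget has at least $md/(48\ln 2d)$ arcs.
\end{theorem}
\begin{proof}
For each pair $(\sigma,i)$ such that $p=\sigma+i$ is prime, keep the first $r-1$ tour paths of $(\sigma,i)$. Choose a coefficient $z_Q\in\{0,\dots,p-1\}$ for each kept path $Q$, and put
$$\Phi(z)=\sum_Q z_Q\cdot(\text{signed gain of }Q).$$

We claim that $\Phi$ is injective. By Lemma~\ref{lem:trees}, $\Phi(z)=\sum_jc_ju_j$, where $c_j=0$ outside the blocks and, for $j\in B_i$,
$$c_j=\sum_{\substack{p\text{ prime}\\ i\le p\le i+d-h}}\frac{b_{j,p}}p .$$
Here $b_{j,p}$ is the coefficient of the kept path of $(p-i,i)$ that ends at $o_j$, minus that of the one that starts at $o_j$. A missing path counts as zero.

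Let $P$ be the product of the primes up to $d$, so that $P\le4^d$ \cite{HW}. Each $Pc_j$ is an integer of absolute value less than $dP$. Under either hypothesis on $\uv$, the number $\Phi(z)$ determines every $c_j$. In the first case this holds because the $Pc_j$ are base-$M$ digits of absolute value less than $M/2$. Reducing $Pc_j$ modulo $p$ then determines $b_{j,p}$ modulo $p$. Going through the terminals in the order of the tour, we recover each $z_Q$ modulo $p$, and hence $z_Q$ itself. This proves the claim.

The prime number theorem \cite{HW} states that $\sum_{p\le x}\ln p=(1+o(1))x$. So for large $d$, the primes in each interval $[i,i+d-h]$ with $i\le h$ have product at least $e^{d/3}$. By \eqref{eq:hr}, $\Phi$ takes at least $e^{h(r-1)d/3}\ge e^{md/24}$ values.

On the other hand, each arc lies on at most $2d$ kept paths. Thus $\Phi(z)$ is an integer combination of at most $E$ non-zero gains, with coefficients of absolute value less than $2d^2$. Hence $(4d^2)^E\ge e^{md/24}$. \qed
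\end{proof}

\subsection{Generalizations}

The same count applies to geometric weights. It gives explicit rational data for which the gadget of \cite{LMNW} is optimal up to a constant factor.

\begin{corollary}
Let $\alpha_k=q^{-k}$ and $u_j=M^{m-j}$ for integers $q\ge2$ and $M\ge2q^d$, and let $m\ge2d\ge8$. Then every gadget has at least $md\log q/(16\log 4dq)$ arcs. For $q\ge d$ this is at least $md/48$.
\end{corollary}
\begin{proof}
Keep the first $r-1$ tour paths of every $(\sigma,i)$, with coefficients in $\{0,\dots,q-1\}$. Now $c_j=\sum_kb_{j,k}q^{-k}$, and $q^dc_j$ is an integer of absolute value less than $q^d$. So $\Phi(z)$ again determines the $c_j$. Within a block, take the largest $k$ that occurs. Reducing $q^kc_j$ modulo $q$ recovers the coefficients belonging to this $k$, as before. Subtract their contribution and repeat. Thus $\Phi$ is injective and takes at least $q^{md/16}$ values. Counting by arcs shows that it takes at most $(4dq)^E$ values. \qed
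\end{proof}

\section{Smaller OWA Gadgets}

The gadget of \cite{LMNW} has one arc for each product of a weight and a utility. We now give two constructions in which each arc contributes to many products.

\subsection{Small Integer Weights and Utilities}

Let $F$ be a function on $X\times Y$, for finite sets of reals $X$ and $Y$. Consider a directed acyclic graph with gains, with an input node for each $x\in X$ and an output node for each $y\in Y$. No arc enters an input or leaves an output. The graph \emph{computes} $F$ if the largest gain of a directed path from $x$ to $y$ is $F(x,y)$ for all $x,y$. Let $\mu(N)$ be the least number of arcs needed to compute $xy$ on $\{0,\dots,N-1\}^2$.

With $\mu(N)$ arcs we can also compute any function $\kappa xy+f(x)+g(y)$ with $\kappa>0$, provided that $X$ and $Y$ are arithmetic progressions of at most $N$ terms. To do so, rescale all gains, and then adjust the arcs that leave inputs or enter outputs.

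\begin{lemma}\label{lem:mult}
For all $N\ge2$ we have $\mu(N)\le100N\log^4N$.
\end{lemma}
\begin{proof}
We first show that $\mu(2w^2)\le24w\,\mu(w)$. It suffices to compute $-(x-y)^2/2$ for $0\le x,y<2w^2$. We use the identity
\begin{equation}\label{eq:square}
-\Big(x-\frac c2\Big)^2+\frac{(x+y-c)^2}2-\Big(y-\frac c2\Big)^2=-\frac{(x-y)^2}2 .
\end{equation}
A path will choose a number $c$ close to $x+y$. For the right choice, the middle term depends only on the residues of $x$ and $y$. No other choice will gain more.

Write $x\bmod 2w=\xi w+x'$ and $y\bmod 2w=\eta w+y'$, with $\xi,\eta\in\{0,1\}$ and $0\le x',y'<w$. Let $C=\{w,2w,\dots,4w^2\}$. Create nodes $L(c,\xi,x')$ and $R(c,\eta,y')$ for all $c\in C$ and all residues, and connect them in three stages.
\begin{enumerate}
\item For each $(\xi,x')$, compute $-(x-c/2)^2$ from the $w$ inputs $x$ with this residue to the $4w$ nodes $L(c,\xi,x')$. Use one graph with $\mu(w)$ arcs for each quarter of $C$.
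\item For each $(c,\xi,\eta)$ with $c/w\equiv\xi+\eta+1\pmod 2$, compute $(x'+y'-w)^2/2$ from the $w$ nodes $L(c,\xi,x')$ to the $w$ nodes $R(c,\eta,y')$.
\item For each $(\eta,y')$, compute $-(y-c/2)^2$ from the $4w$ nodes $R(c,\eta,y')$ to the $w$ outputs $y$ with this residue, again using four graphs.
\end{enumerate}
In each of these functions the product of the two variables has coefficient $1$. So each stage consists of $8w$ graphs with $\mu(w)$ arcs.

Fix $x$ and $y$, and put $z=x'+y'-w$. Every path from $x$ to $y$ passes through $L(c,\xi,x')$ and $R(c,\eta,y')$ for some $c$ that satisfies the parity condition. By \eqref{eq:square}, the best path for this $c$ has gain
$$-\frac{(x-y)^2}2-\frac{(x+y-c)^2-z^2}2 .$$
The parity condition gives $x+y-c\equiv z\pmod{2w}$. Since $|z|\le w$, we get $(x+y-c)^2\ge z^2$. Equality holds for $c=w(\lfloor x/w\rfloor+\lfloor y/w\rfloor+1)$, which lies in $C$ and has the required parity. This proves the recurrence.

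For $N\le100$ the lemma follows from $\mu(N)\le N^2$. For larger $N$ put $w=\lceil\sqrt{N/2}\,\rceil$. Then $N\le2w^2\le4N/3$ and $2\le w\le\sqrt N$. By induction,
$$\mu(N)\le2400\,w^2\log^4w\le1600N\Big(\frac{\log N}2\Big)^4=100N\log^4N.$$
\qed
\end{proof}

\begin{theorem}\label{thm:integers}
If the weights lie in $\{0,\dots,A-1\}$, where $A\ge2$, and the utilities lie in $\{0,\dots,U-1\}$, then there is a gadget with $O(m+(U+A)\log^4A)$ arcs. If both vectors are strictly decreasing, all capacities can be $[0,1]$.
\end{theorem}
\begin{proof}
Compute $xy$ on $\{0,\dots,A-1\}\times\{0,\dots,U-1\}$, using $\lceil U/A\rceil$ graphs from Lemma~\ref{lem:mult} with shared inputs. Give their arcs capacities $[0,d]$. Add an arc from $s$ to input $\alpha_k$ for each $k$, and an arc from output $u_j$ to $o_j$ for each $j$. The added arcs have capacities $[0,1]$ and gain $0$.

An $S$-flow splits into paths that match the objects of $S$ to distinct positions $k$. A path that matches $j$ to $k$ gains at most $\alpha_ku_j$. By the rearrangement inequality the total gain is at most $v(S)$. Best paths from $\alpha_k$ to $u_{j_k}$, for $k=1,\dots,|S|$, attain it.

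If the best paths for $k\ne l$ share a node, exchanging their tails shows that $\alpha_ku_{j_k}+\alpha_lu_{j_l}\le\alpha_ku_{j_l}+\alpha_lu_{j_k}$. This is impossible for strictly decreasing vectors, so in that case unit capacities suffice. \qed
\end{proof}

For Borda utilities and integer weights of magnitude $O(d)$, the theorem gives $O(m\log^4d)$ arcs, however irregular the weights are.

\subsection{Equally Spaced and Nearly Harmonic Weights}

For arbitrary utilities we keep the ladder and shrink its rungs. A \emph{cube of dimension $n$} is a set $c+X$, where $c\ge0$ is an integer and $X$ is the set of subset sums of $n$ distinct powers of two. For a finite set $Z$ put $\psi_Z(t)=\sum_{x\in Z}(t-x)^+$, where $y^+=\max(y,0)$.

\begin{lemma}\label{lem:cube}
Let $Z$ be a cube of dimension $n$ and let $K\ge\max Z$ be an integer. There is a two-terminal network with $6n+2$ arcs in which the minimum cost of sending $t$ units, for $t=0,\dots,K$, is $\psi_Z(t)$ plus a constant.
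\end{lemma}
\begin{proof}
We add the powers of two in increasing order. For $X=\{0\}$, use one arc with cost $1$ and capacities $[0,K]$.

Suppose we have a network for $X$ with entry $e'$ and exit $f'$, admitting exactly the flow values $0,\dots,K$. Let $a=\max X$, and let $b>a$ be the next power. Create a new entry $e$, a new exit $f$, and a node $g$. Add six arcs:
\begin{itemize}
\item $(e,g)$, with cost $|X|$ and capacities $[0,K]$;
\item $(g,f)$, with cost $0$ and capacities $[a,b]$;
\item $(g,e')$, $(f',f)$, $(f,e')$ and $(f',g)$, with cost $0$ and capacities $[0,K]$.
\end{itemize}
If $t$ units are sent and $(g,f)$ carries $y$, then the old network carries at least $|t-y|$ units. The least possible amount is the distance $D$ from $t$ to $[a,b]$, and it is attained. Since $\psi_X$ is non-decreasing, the minimum cost is, up to a constant,
$$|X|\,t+\psi_X(D)=\sum_{x\in X}\big(t+(a-x-t)^++(t-b-x)^+\big).$$
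Now $t+(a-x-t)^+=(t-(a-x))^++(a-x)$, and $a-X=X$. So the cost is $\psi_{X\cup(b+X)}(t)$ plus a constant, as required.

Finally, to translate by $c$, add an arc from entry to exit with cost $0$ and capacities $[0,c]$. \qed
\end{proof}

Let $\gamma_k=\alpha_k-\alpha_{k+1}$ for $k<d$, so that $W(t)=\alpha_1t-\sum_{k<d}\gamma_k(t-k)^+$. Suppose that on $[d-1]$ the vector $\gamma$ is a non-negative combination of the indicator functions of $J$ cubes contained in $[2d]$. Apply Lemma~\ref{lem:cube} to each cube with $K=2d$, and scale its costs by its coefficient. Connect these networks in series with an arc of gain $\alpha_1$. Sending $t\le d$ units then has best gain $W(t)$ plus a constant.

Use a copy of this network, with gains scaled by $\delta_j$, as the $j$-th rung of the ladder. One loop with capacities $[1,1]$ cancels the sum of the constants. We obtain a gadget with $O(mJ\log d)$ arcs.

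\begin{theorem}\label{thm:rungs}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] If the weights are equally spaced, then for every $\uv$ there is a gadget with $O(m\log d)$ arcs.
\item[(b)] For each $\varepsilon\in(0,1/2)$ there is a strictly decreasing $\owa$ with $(1-\varepsilon)/k\le\alpha_k\le1/k$ such that, for every $\uv$, there is a gadget with at most $m\,(\log^2d)\,2^{O(\sqrt{\log(1/\varepsilon)})}$ arcs.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), $\gamma$ is constant, so the single cube $\{1,\dots,2^{\lceil\log d\rceil}\}$ suffices.

For (b), we approximate the harmonic differences $1/(k(k+1))$ on each interval $H\le k<2H$, where $H<d$ is a power of two. Write $k=2H-1-x$ and $x=\sum_{i=1}^{\log H}x_iH2^{-i}$ with $x_i\in\{0,1\}$. The difference at $k$ is
$$\varphi(x)=\frac1{2H-1-x}-\frac1{2H-x}\ \ge\ \frac1{4H^2}.$$
On $[0,H-1]$ the derivatives satisfy $0<\varphi^{(n)}\le(n+1)!\,H^{-n-2}$. Expand $\varphi$ as a multilinear polynomial in the bits:
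$$\varphi(x)=\sum_{I\subseteq[\log H]}\lambda_I\prod_{i\in I}x_i .$$
The coefficient $\lambda_I$ is an iterated finite difference of $\varphi$. It equals the integral of $\varphi^{(|I|)}(\sum_{i\in I}\theta_i)$ over the box $0\le\theta_i\le H2^{-i}$. Writing $\|I\|=\sum_{i\in I}i$, we get
$$0<\lambda_I\le(|I|+1)!\;2^{-\|I\|}H^{-2}.$$
As a function of $k$, each monomial is the indicator of a cube inside $[H,2H)$.

Keep only the monomials with $\|I\|\le b$. Since $\|I\|\ge|I|^2/2$, the quantity $(|I|+1)!\,2^{-\|I\|/4}$ is bounded by an absolute constant $C_0$. So the relative error is at most
$$4C_0\sum_{\|I\|>b}2^{-3\|I\|/4}\ \le\ 4C_0\,2^{-b/2}\prod_{i\ge1}(1+2^{-i/4}).$$
This is at most $\varepsilon$ for some positive $b=O(\log(1/\varepsilon))$. The number of monomials kept is at most
$$\sum_Ie^{(b-\|I\|)/\sqrt b}\ \le\ e^{\sqrt b}\prod_{i\ge1}\big(1+e^{-i/\sqrt b}\big)\ \le\ e^{2\sqrt b}.$$

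Let $\gamma_k$ be the truncated sum, and put $\alpha_k=1/d+\gamma_k+\dots+\gamma_{d-1}$. Each $\gamma_k$ is between $1-\varepsilon$ and $1$ times the harmonic difference, which gives the stated bounds on $\alpha_k$. There are $\lceil\log d\rceil$ intervals, so $J\le\lceil\log d\rceil e^{2\sqrt b}$ cubes suffice. \qed
\end{proof}

Part (a) shows that Theorem~\ref{thm:universal} is tight up to a constant factor. Since utilities are non-negative, a $\Sigma$-OWA assignment for the vector in part (b) achieves at least a $1-\varepsilon$ fraction of the harmonic optimum. For $\varepsilon=d^{-c}$ the gadgets have $m\,2^{O(\sqrt{\log d})}$ arcs.

\section{Conclusions}

For strictly decreasing data and $m\ge2d$, the size of the smallest OWA gadget ranges from order $m\log d$ to order $md$, and both extremes occur. Exact harmonic weights are within a logarithmic factor of the upper extreme for almost all utilities. Equally spaced weights, small integer data and suitably perturbed harmonic weights are at or near the lower extreme.

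Several gaps remain. We have not removed the factor $\log d$ from Theorem~\ref{thm:harmonic}, or the factor $\log^3d$ between Theorems~\ref{thm:universal} and~\ref{thm:integers}. Our nearly quadratic lower bounds use irrational numbers or numbers with many digits. In particular, for exact harmonic weights with Borda utilities we know only that the answer lies between $\Omega(m\log d)$ and $O(md)$.

\begin{thebibliography}{18}

\bibitem{SMAWK} Aggarwal, A., Klawe, M.M., Moran, S., Shor, P., Wilber, R.: Geometric applications of a matrix-searching algorithm. Algorithmica 2 (1987)

\bibitem{AMO} Ahuja, R.K., Magnanti, T.L., Orlin, J.B.: Network Flows: Theory, Algorithms, and Applications. Prentice Hall (1993)

\bibitem{ANS} Aziz, H., Narang, S., Suzuki, M.: Maximum welfare allocations under quantile valuations. arXiv:2502.17869 (2025)

\bibitem{CO} Chang, H.-C., Ophelders, T.: Planar emulators for Monge matrices. In: Proc.\ CCCG (2020)

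\bibitem{CKL} Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S.: Maximum flow and minimum-cost flow in almost-linear time. In: Proc.\ FOCS (2022)

\bibitem{CTY} Chen, Y., Tan, Z., Yang, M.: Lower bounds on flow sparsifiers with Steiner nodes. arXiv:2602.12645 (2026)

\bibitem{CT} Cooley, J.W., Tukey, J.W.: An algorithm for the machine calculation of complex Fourier series. Mathematics of Computation 19 (1965)

\bibitem{CDXF} Cui, M., Dai, C., Xu, Y.E., Fang, F.: A unified framework for scalable and robust paper assignment. arXiv:2601.14402 (2026)

\bibitem{DS} Disser, Y., Skutella, M.: The simplex algorithm is NP-mighty. In: Proc.\ SODA (2015)

\bibitem{FRT} Fiorini, S., Rothvo{\ss}, T., Tiwary, H.R.: Extended formulations for polygons. Discrete \& Computational Geometry 48 (2012)

\bibitem{GKKMM} Garg, N., Kavitha, T., Kumar, A., Mehlhorn, K., Mestre, J.: Assigning papers to referees. Algorithmica 58 (2010)

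\bibitem{Goemans} Goemans, M.X.: Smallest compact formulation for the permutahedron. Mathematical Programming 153 (2015)

\bibitem{HW} Hardy, G.H., Wright, E.M.: An Introduction to the Theory of Numbers, 6th edn. Oxford University Press (2008)

\bibitem{LMNW} Lian, J.W., Mattei, N., Noble, R., Walsh, T.: The conference paper assignment problem: Using order weighted averages to assign indivisible goods. arXiv:1705.06840 (2017); also in Proc.\ AAAI (2018)

\bibitem{Murota} Murota, K.: Discrete Convex Analysis. SIAM (2003)

\bibitem{PV} Pippenger, N., Valiant, L.G.: Shifting graphs and their applications. Journal of the ACM 23 (1976)

\bibitem{Yager} Yager, R.R.: On ordered weighted averaging aggregation operators in multicriteria decisionmaking. IEEE Transactions on Systems, Man, and Cybernetics 18 (1988)

\bibitem{Zadeh} Zadeh, N.: A bad network problem for the simplex method and other minimum cost flow algorithms. Mathematical Programming 5 (1973)

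\end{thebibliography}
\end{document}
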